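# Coresets for Dictionaries via a Rank Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a sparse dictionary from many signals is expensive, and a coreset replaces the signals by a small weighted sample. The main theorem of Feldman, Feigin and Sochen asserts that $10dk\alpha^2\ln(1/\delta)/\varepsilon^2$ non-uniform samples form an $\varepsilon$-coreset for $d\times k$ dictionaries with probability $1-\delta$, where $\alpha$ measures the quality of an initial dictionary. We show that this statement is false, even if 10 is replaced by any other constant.

We give a short proof of the corrected theorem. For sparsity $T$, with the same algorithm, hypotheses and conclusion, $O\big(\alpha^2(dk\ln(2T\binom kT)+\ln(1/\delta))/\varepsilon^2\big)$ samples suffice. Two examples show that the added factor is necessary. For small $\delta$ we recover the original statement, including its constant. The proof replaces pseudo-dimension and real algebraic geometry by the fact that a strictly diagonally dominant matrix is invertible.

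**Key words:** Sparsity, dictionary learning, coresets, polynomial method

## 1 Introduction

Many methods in signal and image processing describe a signal by a few atoms taken from a dictionary. When the dictionary is learned from data, every candidate has to be evaluated on all the training signals. A coreset is a small weighted subset of the signals on which every candidate has almost the same cost as on the full input.

Feldman, Feigin and Sochen [7] construct such a subset by sampling each signal with probability proportional to its error under an initial dictionary $D_0$. Their main result [7, Theorem 1] states that, under two conditions on $D_0$ recalled in Section 4, a sample of size

$$c\ \ge\ \frac{10\,dk\,\alpha^2\ln(1/\delta)}{\varepsilon^2}\tag{1}$$

is an $\varepsilon$-coreset with probability at least $1-\delta$. (The parameter $\alpha$ is written $b$ in that statement.) The proof invokes a general sampling theorem [8] and substitutes $dk$, the number of entries of a dictionary, for a pseudo-dimension. This substitution is not justified there.

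## 2 Our contribution

Let $T$ be the sparsity, denoted $T_0$ in [7], and let $L=\binom kT$ be the number of supports.

The theorem cannot be proved as printed. In Section 7 we give inputs that satisfy its hypotheses and on which a sample of size (1) fails with probability one. We prove instead that its conclusion holds, for all values of the parameters, when

$$c\ \ge\ \frac{\alpha^2}{\varepsilon^2}\Big(1800\,dk\ln(48TL)+\ln\frac1\delta\Big).\tag{2}$$

No assumption is added, and there is no factor of $\ln n$ or $\ln(1/\varepsilon)$. For $\delta\le(48TL)^{-200}$, condition (1) implies (2), so in that range we obtain the printed theorem exactly; see Corollary 1.

For constant $\alpha,\varepsilon,\delta$, both counterexamples match (2) up to a constant factor. One has $T=2$, and the other has $T$ proportional to $k$.

The proof of (2) consists of two short lemmas (Section 5) and a standard chaining computation, which we write out (Section 6). The only result it quotes is McDiarmid's inequality.

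## 3 Dictionaries and uniform convergence

**The known route.** The sampling scheme comes from the sensitivity framework of Langberg and Schulman [12] and Feldman and Langberg [8]. The simplest repair of [7] by existing methods that we know has three steps.

1. Bound the pseudo-dimension of the normalized errors by $O(dk\ln(2TL))$, using Warren's theorem on sign patterns [19] in the manner of Goldberg and Jerrum [9].
2. Convert this bound into a packing bound, following Dudley [6] or Haussler [11].
3. Apply chaining.

The last two steps are packaged in [13]. These tools remain in use in recent work on coresets [14] and on uniform convergence [2]. We keep the third step and replace the first two by a count of monomials. In particular, we do not need Warren's theorem, which rests on counting components of real algebraic sets.

**Other approaches.** Vainsencher, Mannor and Bruckstein [17] and Gribonval et al. [10] use Lipschitz dependence of the error on the dictionary. Under a hard sparsity constraint this requires well-conditioned dictionaries, which [7] does not assume. Zhang and Kileel [20] obtain covering numbers of semialgebraic sets by geometric methods. Dexter et al. [5] use a different coreset for dictionaries, whose size depends on $n$.

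**Sources of the ideas.** Bounding a configuration by attaching independent polynomials to its points is classical. The closest uses that we know are the bound of Rónyai, Babai and Ganapathy on zero patterns [16] and Alon's work on perturbed identity matrices [1]. Separating $N$ functions on $O(\ln N)$ random points is Dudley's idea [6]. Lemma 2 combines these ideas. Symmetrization and chaining are textbook material [18].

The counterexamples store many bits in one real parameter, as in lower bounds for neural networks [3]. A related failure of parameter counting, for unions of half-spaces, was established in [4].

## 4 Coresets for dictionaries

Let $Y$ be a $d\times n$ matrix and let $1\le T\le k$. We write $y\in Y$ for its columns, counted with multiplicity. For a matrix $D$ with $d$ rows, put

$$\mathrm{err}(y,D)=\min_{\|x\|_0\le T}\|y-Dx\|^2,\qquad \mathrm{cost}(Y,D)=\sum_{y\in Y}\mathrm{err}(y,D).$$

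For a collection $C$ of columns with non-negative weights, $\mathrm{cost}(C,D)$ is the weighted sum of the errors. Fix a non-empty family $\mathcal D\subseteq\mathbb R^{d\times k}$ of queries. We call $C$ an *$\varepsilon$-coreset* if

$$|\mathrm{cost}(C,D)-\mathrm{cost}(Y,D)|\le\varepsilon\,\mathrm{cost}(Y,D)\quad\text{for every }D\in\mathcal D.$$

The initial dictionary $D_0$ may have any number of columns. The hypotheses of [7] are that, for every $D\in\mathcal D$,

(i) $\mathrm{cost}(Y,D_0)\le\alpha\,\mathrm{cost}(Y,D)$;

(ii) $\mathrm{err}(y,D)\le\mathrm{err}(y,D_0)$ for every $y\in Y$.

> **Algorithm 1** `Coreset`$(Y,D_0,c)$, from [7].
> Draw columns $s_1,\dots,s_c$ independently from the distribution $\mathrm{pr}(y)=\mathrm{err}(y,D_0)/\mathrm{cost}(Y,D_0)$. Output the collection $C$ in which $s_i$ has weight $1/(c\cdot\mathrm{pr}(s_i))$.

We assume $\mathrm{cost}(Y,D_0)>0$, so that the algorithm is defined. Throughout Sections 5 and 6 we also assume (ii). A column with $\mathrm{err}(y,D_0)=0$ is then never sampled and contributes to no cost, so we delete it. The remaining columns are non-zero, and on them we define

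$$g_D(y)=\frac{\mathrm{err}(y,D)}{\mathrm{err}(y,D_0)}\in[0,1]\qquad(D\in\mathcal D).$$

By the choice of the weights,

$$\frac{\mathrm{cost}(C,D)-\mathrm{cost}(Y,D)}{\mathrm{cost}(Y,D_0)}=\frac1c\sum_{i=1}^c g_D(s_i)-\mathbb E_{y\sim \mathrm{pr}}\,g_D(y).\tag{3}$$

## 5 Separated $k$-dictionary queries

The error can be discontinuous in $D$. On any finite set of dictionaries, however, it is close to a rational function whose degree does not depend on the set.

**Lemma 1.** *Let $D_1,\dots,D_N\in\mathcal D$, let $y\in Y$, and let $q\ge1$ be an integer. There is a ratio $r_y$ of two polynomials on $\mathbb R^{d\times k}$, each of degree at most $8TL^2q$, whose denominator is everywhere positive and which satisfies*

$$0\le r_y(D_a)-g_{D_a}(y)\le\frac1{2q}\qquad(a=1,\dots,N).$$

*Proof.* Let $J$ range over the $L$ supports of size $T$, and let $D_J$ consist of the corresponding columns of $D$. For $\lambda>0$ consider the normalized ridge regression error

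$$\rho_J(D)=\frac{\min_x\big(\|y-D_Jx\|^2+\lambda\|x\|^2\big)}{\mathrm{err}(y,D_0)}=\frac{\|y\|^2-y^\top D_J(\lambda I+D_J^\top D_J)^{-1}D_J^\top y}{\mathrm{err}(y,D_0)}.$$

It is positive because $y\ne0$. By Cramer's rule, $\rho_J=P_J/Q_J$, where $Q_J=\det(\lambda I+D_J^\top D_J)$ and $P_J$ are positive polynomials of degree at most $2T$. Put $p=4Lq$ and

$$r_y=\frac{\sum_J\rho_J^{\,1-p}}{\sum_J\rho_J^{\,-p}}.$$

Multiplying both sums by $\prod_JP_J^{\,p}$ turns them into positive polynomials of degree at most $2TLp=8TL^2q$.

Let $\rho=\min_J\rho_J$ and $u_J=\rho/\rho_J\in(0,1]$. One of the $u_J$ equals 1, and $pu^{p-1}(1-u)\le1-u^p\le1$ on $[0,1]$. Hence

$$0\le r_y-\rho=\rho\,\frac{\sum_Ju_J^{p-1}(1-u_J)}{\sum_Ju_J^p}\le\frac{\rho L}{p}=\frac{\rho}{4q}.$$

As $\lambda$ decreases to 0, each $\rho(D_a)$ decreases to $g_{D_a}(y)\le1$. A sufficiently small $\lambda$ therefore works for all $N$ dictionaries. ∎

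For a distribution $\mu$ on the columns of $Y$, write $\|f\|_\mu=(\mathbb E_{y\sim\mu}f(y)^2)^{1/2}$. The next lemma is the main step.

**Lemma 2.** *Let $q\ge1$ be an integer, and let $D_1,\dots,D_N\in\mathcal D$ satisfy $\|g_{D_a}-g_{D_b}\|_\mu\ge1/q$ for all $a\ne b$. Then*

$$N\le(12TLq)^{6dk}.$$

*Proof.* Write $N=e^{\tau dk}$. We may assume $\tau\ge1$, since otherwise the bound is immediate. Put $m=\lceil32q^2\ln N\rceil\le33q^2\tau dk$. Draw $z_1,\dots,z_m$ independently from $\mu$ and, with $r_y$ from Lemma 1, define

$$K_a(D)=\prod_{i=1}^m\Big(1-\tfrac14\big(r_{z_i}(D)-r_{z_i}(D_a)\big)^2\Big)\qquad(a=1,\dots,N).$$

Clearly $K_a(D_a)=1$. Let $b\ne a$. The function $y\mapsto r_y(D_b)-r_y(D_a)$ is pointwise within $1/(2q)$ of $g_{D_b}-g_{D_a}$. Its absolute value is thus at most $3/2$, and its norm is at least $1/(2q)$. So $K_a(D_b)\ge0$ and, by independence,

$$\mathbb E\,K_a(D_b)\le\Big(1-\frac1{16q^2}\Big)^m\le\frac1{N^2}.$$

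We can therefore fix $z_1,\dots,z_m$ with $\sum_{a\ne b}K_a(D_b)<1$. The matrix $(K_a(D_b))_{a,b}$ is strictly diagonally dominant, hence invertible. Thus $K_1,\dots,K_N$ are linearly independent.

Multiply all the $K_a$ by the product of the squared denominators of $r_{z_1},\dots,r_{z_m}$. This gives $N$ linearly independent polynomials in $dk$ variables, each of degree at most

$$\Delta=16TL^2qm\le528\,TL^2q^3\tau dk.$$

Counting monomials, and using $529e<12^3$, we get

$$e^{\tau dk}=N\le\binom{\Delta+dk}{dk}\le\Big(e\Big(1+\frac{\Delta}{dk}\Big)\Big)^{dk}\le\big((12TLq)^3\,\tau\big)^{dk}.$$

Since $\tau\le e^{\tau/2}$, it follows that $e^{\tau/2}\le(12TLq)^3$, which is the claim. ∎

## 6 Coreset for all $k$-dictionary queries

We use McDiarmid's inequality [15] in the following form. If $Z$ is a function of $c$ independent random variables, and changing any one of them changes $Z$ by at most $1/c$, then $\Pr(Z>\mathbb EZ+t)\le e^{-2ct^2}$ for all $t>0$.

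**Theorem 1.** *Let $\varepsilon>0$ and $0<\delta<1$, and let $D_0$ satisfy (ii). Let $C$ be the output of* `Coreset`$(Y,D_0,c)$, *where*

$$c\ge\frac{1800\,dk\ln(48TL)+\ln(1/\delta)}{\varepsilon^2}.$$

*With probability at least $1-\delta$, every $D\in\mathcal D$ satisfies*

$$|\mathrm{cost}(C,D)-\mathrm{cost}(Y,D)|\le\varepsilon\,\mathrm{cost}(Y,D_0).$$

*Proof.* Let $G=\{g_D:D\in\mathcal D\}$, and let $Z$ be the supremum over $D\in\mathcal D$ of the absolute value of (3). We have to show that $Z\le\varepsilon$ with probability at least $1-\delta$.

*Symmetrization.* Let $s_1',\dots,s_c'$ be an independent copy of the sample. Let $\sigma_1,\dots,\sigma_c$ be independent uniform signs, and put $X(f)=\frac1c\sum_i\sigma_if(s_i)$. Apply Jensen's inequality, and then exchange $s_i$ with $s_i'$ whenever $\sigma_i=-1$. The exchange preserves the joint distribution of the samples, so

$$\mathbb EZ\le\mathbb E\sup_{g\in G}\Big|\frac1c\sum_i\big(g(s_i)-g(s_i')\big)\Big|\le2\,\mathbb E\sup_{g\in G}|X(g)|.\tag{4}$$

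*Chaining.* Fix the sample and let $\mu$ be its empirical distribution. From $\cosh t\le e^{t^2/2}$ we have $\mathbb E_\sigma e^{\lambda X(f)}\le e^{\lambda^2\|f\|_\mu^2/(2c)}$. For a finite set $F$ of functions of norm at most $R$ and for $\lambda>0$, Jensen's inequality then gives

$$\lambda\,\mathbb E_\sigma\max_{f\in F}|X(f)|\le\ln(2|F|)+\frac{\lambda^2R^2}{2c}.$$

Optimizing $\lambda$ yields

$$\mathbb E_\sigma\max_{f\in F}|X(f)|\le R\sqrt{2\ln(2|F|)/c}.\tag{5}$$

Let $G_0=\{0\}$. For $j\ge1$, let $G_j$ be a maximal subset of $G$ with pairwise distances at least $2^{-j}$. Lemma 2 gives $|G_j|\le N_j:=(12TL2^j)^{6dk}$. Every $g\in G$ is within $2^{-j}$ of some $g_j\in G_j$. As $|X(f)|\le\|f\|_\mu$, we have

$$X(g)=\sum_{j\ge1}X(g_j-g_{j-1}).$$

The difference $g_j-g_{j-1}$ has norm at most $3\cdot2^{-j}$, and it ranges over at most $N_jN_{j-1}\le N_j^2/2$ functions. By (4) and (5),

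$$\mathbb EZ\le12\sum_{j\ge1}2^{-j}\sqrt{\frac{6dk\ln(12TL2^j)}{c}}\le12\sqrt{\frac{6dk\ln(48TL)}{c}}.$$

The last step uses concavity of the square root, $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$.

*Concentration.* Changing one $s_i$ changes $Z$ by at most $1/c$. So with probability at least $1-\delta$ we have $Z\le\mathbb EZ+\sqrt{\ln(1/\delta)/(2c)}$, and then

$$Z^2\le2(\mathbb EZ)^2+\frac{\ln(1/\delta)}c\le\frac{1728\,dk\ln(48TL)+\ln(1/\delta)}{c}\le\varepsilon^2.\qquad∎$$

**Corollary 1 (corrected form of [7, Theorem 1]).** *Let $\varepsilon>0$ and $0<\delta<1$, and let $D_0$ satisfy (i) and (ii). If $c$ satisfies (2), then* `Coreset`$(Y,D_0,c)$ *returns an $\varepsilon$-coreset with probability at least $1-\delta$. If $\delta\le(48TL)^{-200}$, the same holds for every $c$ that satisfies (1).*

*Proof.* Apply Theorem 1 with $\varepsilon/\alpha$ in place of $\varepsilon$, and use (i). For $\delta\le(48TL)^{-200}$ we have $9dk\ln(1/\delta)\ge1800\,dk\ln(48TL)$, so (1) implies (2). ∎

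Condition (ii) holds whenever every query contains the columns of $D_0$. Taking $D_0$ to be the mean of $Y$ in Theorem 1 therefore gives the additive guarantee of [7, Corollary 2], with the corrected sample size.

## 7 Coreset size vs. dictionary size

We now show that the correction is necessary. Both lower bounds apply to every weighted subset of $Y$, however it is chosen. We write $[m]=\{1,\dots,m\}$, and $e_i$ for the standard unit vectors.

**Constant sparsity.** For $d=4$, $T=2$ and constant $\alpha,\varepsilon,\delta$, the bound (1) has order $k$, while (2) has order $k\ln k$.

**Proposition 1.** *Let $d=4$, $T=2$ and $k=h2^{h+1}$, where $h\ge1$ is an integer. There are $Y$, $D_0$ and $\mathcal D$ satisfying (i) and (ii) with $\alpha=20$ such that, for $\varepsilon<1$, no weighted set of at most $\frac18k\log_2k$ columns of $Y$ is an $\varepsilon$-coreset.*

*Proof.* Put $m=h2^h=k/2$. Choose vectors $u_j$ ($j\in[m]$), $v_\ell$ ($\ell\in[h]$) and $z_B$ ($B\subseteq[h]$) in $\mathbb R^3$ whose coordinates are algebraically independent over $\mathbb Q$. Three integer combinations of these vectors that are independent as formal combinations are also independent in $\mathbb R^3$, because their determinant is a non-zero integer polynomial in the coordinates. The same follows for two combinations.

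Identify $\mathbb R^3$ with $e_4^\perp\subset\mathbb R^4$. Let $Y$ have the $n=mh$ columns $y_{j\ell}=u_j+v_\ell$. For $A\subseteq[m]\times[h]$, put $A_j=\{\ell:(j,\ell)\in A\}$. Given a parameter $\theta$, let $D_A$ have the $k$ columns

$$u_j+z_{A_j}\quad(j\in[m]),\qquad v_\ell-z_B+\theta\,\mathbf 1[\ell\notin B]\,e_4\quad(\ell\in[h],\ B\subseteq[h]).$$

Let $D_0$ have the columns $u_j$ and $v_\ell+2\theta e_4$.

At $\theta=0$, a pair of columns can span $y_{j\ell}$ only if it does so formally. One column must then contain $u_j$, the other must contain $v_\ell$, and the $z$-terms must cancel. So each dictionary has exactly one such pair, and in $D_A$ it is the pair with $B=A_j$. By continuity, the span of every other pair stays at a distance from $y_{j\ell}$ that is bounded away from zero as $\theta\to0$.

The sum of the distinguished pair is $y_{j\ell}+t\theta e_4$, where $t=\mathbf 1[(j,\ell)\notin A]$ for $D_A$ and $t=2$ for $D_0$. For $\theta>0$, the distance from $y_{j\ell}$ to the span of this pair is $t\theta$ times the distance from $e_4$ to that span. The latter tends to 1 as $\theta\to0$. Hence we can fix a small $\theta>0$ such that, for all $A,j,\ell$,

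$$\mathrm{err}(y_{j\ell},D_A)\le\mathrm{err}(y_{j\ell},D_0)\le5\theta^2,\qquad \mathrm{err}(y_{j\ell},D_A)\ \begin{cases}=0,&(j,\ell)\in A,\\ \ge\theta^2/2,&(j,\ell)\notin A.\end{cases}$$

Let $\mathcal D=\{D_A:|A|\le n/2\}$. Then (ii) holds. Also $\mathrm{cost}(Y,D_A)\ge n\theta^2/4\ge\mathrm{cost}(Y,D_0)/20$, which is (i).

If $C$ has at most $n/2$ columns and $A$ is the set of their indices, then $\mathrm{cost}(C,D_A)=0<\mathrm{cost}(Y,D_A)$. So $C$ is not an $\varepsilon$-coreset. Finally, $k\le4^h$ gives $n/2=kh/4\ge\frac18k\log_2k$. ∎

Taking $\varepsilon=\delta=1/2$ and $h$ large disproves the sufficiency of (1), with any constant in place of 10.

**Large sparsity.** In the next example the missing factor is as large as the sparsity. The queries are now all the $d\times k$ matrices, so the failure does not depend on a special choice of $\mathcal D$.

**Proposition 2.** *Let $m\ge2$ be an integer, and let $d=17m+3$, $k=6m$, $T=2m+1$, $\mathcal D=\mathbb R^{d\times k}$ and $D_0=0$. There is a matrix $Y$ satisfying (i) and (ii) with $\alpha=3$ such that no weighted set of at most $m^3/2$ of its columns is a $\frac1{2000}$-coreset.*

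*Proof.* Write $\mathbb R^d=\mathbb R^{3m+2}\oplus\mathbb R^{2m+1}\oplus\mathbb R^{12m}$. The matrix $Y$ has $m^3$ columns in the first summand,

$$y_{ij\ell}=(e_i,e_j,e_\ell,1,0)\qquad(i,j,\ell\in[m]),$$

and $12m$ *padding* columns $me_1,\dots,me_{12m}$ in the third. Condition (ii) is trivial, and $\mathrm{cost}(Y,D_0)=16m^3$. The columns of any query span at most $6m$ dimensions, so the padding alone costs at least $m^2(12m-6m)=6m^3$. This gives (i).

*Encoding a set of triples.* Let $A\subseteq[m]^3$ and $0<\theta<1/(5m)$, and put

$$a_{ij}=\theta\sum_{\ell:\,(i,j,\ell)\in A}2^{-\ell}\in[0,\theta).$$

Write a coefficient vector as $x=(u,v,w,b,b',z)\in(\mathbb R^m)^6$, and define the linear maps

$$t=\sum_jv_j,\qquad\beta=\theta\sum_\ell2^{-\ell}(w_\ell+b_\ell),\qquad\Phi x=(u,v,w,t,\beta)\in\mathbb R^{3m+2}.$$

Let $Hx=0$ be the system of $2m+1$ homogeneous equations

$$\sum_iu_i=t,\qquad w_\ell+b_\ell+b'_\ell=t\quad(\ell\in[m]),\qquad z_i=t-u_i+\sum_ja_{ij}v_j-\beta\quad(i\in[m]).$$

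Define the dictionary $D_A$ by $D_Ax=(\Phi x,\,MHx,\,0)$. We claim that, for sufficiently large $M$,

$$\mathrm{err}(y_{ij\ell},D_A)\le\theta^2\ \text{ if }(i,j,\ell)\in A,\qquad\mathrm{err}(y_{ij\ell},D_A)\ge\tfrac1{25}\ \text{ otherwise}.\tag{6}$$

Suppose $(i,j,\ell)\in A$. Take $u=e_i$, $v=e_j$, $w=e_\ell$ and $b_\ell=b'_\ell=0$. For $\ell'\ne\ell$, let $(b_{\ell'},b'_{\ell'})$ be $(1,0)$ if $(i,j,\ell')\in A$, and $(0,1)$ otherwise. Determine $z$ from $Hx=0$. Then $t=1$, $\beta=a_{ij}$ and $z_i=0$. So $x$ has at most $3+2(m-1)=T$ non-zero entries, and $\|D_Ax-y_{ij\ell}\|=\beta\le\theta$.

Conversely, suppose that a $T$-sparse $\tilde x$ satisfies $\|D_A\tilde x-y_{ij\ell}\|<1/5$. Project $\tilde x$ orthogonally onto the space of solutions of $Hx=0$ that vanish outside its support. There are finitely many supports, so the projection moves $\tilde x$ by at most $\kappa\|H\tilde x\|\le\kappa/M$, where $\kappa$ depends only on $H$. For large $M$ we obtain a $T$-sparse $x$ with

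$$Hx=0,\qquad\|\Phi x-y_{ij\ell}\|\le\tfrac14.$$

In particular $u_i,v_j,w_\ell,t\ge3/4$, and for every $i'\ne i$,

$$z_{i'}\ge\tfrac34-\tfrac14-\tfrac54m\theta-\tfrac14>0.$$

Each of the $m$ triples $(w_{\ell'},b_{\ell'},b'_{\ell'})$ sums to $t$, so it has a non-zero entry. Together with $u_i$, $v_j$ and the $z_{i'}$, this accounts for all $T$ permitted non-zero entries. Hence $u=te_i$, $v=te_j$ and $z_i=0$, and each triple has exactly one non-zero entry, equal to $t$.

Put $B=\{\ell':b'_{\ell'}=0\}$, which contains $\ell$ because $w_\ell\neq0$. The equation $z_i=0$ now reads $a_{ij}=\theta\sum_{\ell'\in B}2^{-\ell'}$. Finite binary expansions are unique, so $(i,j,\ell)\in A$. This proves (6).

*Comparing two queries.* Let $D^*$ consist of the $3m+2$ unit vectors of the first summand, completed by zero columns. As $T\ge4$, it represents every $y_{ij\ell}$ exactly. Both $D^*$ and $D_A$ have error $m^2$ on each padding column.

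Suppose that $C$ is an $\varepsilon$-coreset with at most $m^3/2$ columns and total weight $W$. Let $A$ index the columns $y_{ij\ell}$ that occur in $C$. By (6),

$$(1-\varepsilon)\big(12+\tfrac1{50}\big)m^3\le\mathrm{cost}(C,D_A)\le\mathrm{cost}(C,D^*)+W\theta^2\le(1+\varepsilon)\,12m^3+W\theta^2.$$

Neither $Y$ nor $C$ depends on $\theta$. Letting $\theta\to0$ gives $\varepsilon\ge1/1201$. ∎

**Size of sample.** In Proposition 2 we have $dk=\Theta(m^2)$ and $dk\ln(48TL)=\Theta(m^3)$. Thus both propositions require $\Omega(dk\ln(48TL))$ columns at constant $\alpha$ and $\varepsilon$, which matches (2). For large instances they also show that (1) fails at $\delta=(48TL)^{-\gamma}$, where $\gamma>0$ is a sufficiently small absolute constant. The range of $\delta$ in Corollary 1 is therefore sharp up to the constant in the exponent.

## 8 Conclusions

The algorithm of [7] does produce coresets whose size is independent of $n$. The reason is that dictionaries with well-separated error functions give linearly independent polynomials of low degree, so there are few such dictionaries.

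The sample size must account for the number of supports as well as the number of entries of the dictionary. Our bound is tight in the two regimes of Section 7. We do not claim that it is tight for every triple $(d,k,T)$; in particular, the lower bounds do not cover $T=1$.
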